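# Pattern Languages Are as Hard to Learn as Circuits under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a single pattern can evaluate an arbitrary nondeterministic circuit on a uniformly random string. Consequently, over every alphabet with at least two letters, learning pattern languages in polynomial time under the uniform distribution is equivalent to learning all nondeterministic circuits under the uniform distribution. Here hypotheses must be efficiently evaluable, and patterns may be erasing or non-erasing. Such learning is therefore impossible if one-way functions exist. For erasing patterns, the equivalence also holds for the distribution on strings of all lengths under which Case, Jain, Reischuk, Stephan and Zeugmann learn regular patterns with terminal strings of fixed length. It holds already when no two terminals are adjacent. For non-erasing patterns, one-way functions rule out even weak learning. Assuming local pseudorandom generators of polynomial stretch, any unbounded number of repeated variables makes learning hard under the uniform distribution on strings of a given length.

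## 1 Introduction

A *pattern* is a string of terminals and variables. Its language consists of the strings obtained by replacing each variable, consistently, by a string of terminals. Angluin [1] introduced these languages with non-empty replacements, and Shinohara [20] added the *erasing* version, in which a variable may vanish. A pattern is *regular* if none of its variables occurs twice.

Schapire [19] proved that pattern languages cannot be learned in Valiant's PAC model [21] with efficiently evaluable hypotheses, unless $\mathcal{P}/poly=\mathcal{NP}/poly$. In that model an adversary chooses the distribution, and may concentrate it on carefully encoded instances of a hard problem. Much work on the subject therefore asks whether natural distributions make learning feasible.

There are several positive answers. Kearns and Pitt [14] learn patterns with a fixed number of variables when the positive examples come from independent substitutions. Reischuk and Zeugmann [17] obtain optimal expected time for one variable. Rossmanith and Zeugmann [18] treat all non-erasing patterns, with a bound that is exponential in the number of variables.

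Our starting point is the paper of Case, Jain, Reischuk, Stephan and Zeugmann [5], in which strings of equal length are equally likely. Their basic example of such a distribution is
$$\mu(\sigma)=\frac{|\Sigma|^{-|\sigma|}}{(|\sigma|+1)(|\sigma|+2)} .$$
They study the class $\mathrm{REGPAT}_c$ of erasing languages of regular patterns $x_0\alpha_1x_1\cdots\alpha_mx_m$ with $|\alpha_i|=c$. For fixed $c$ they identify the target exactly in polynomial time, however many variables it has. Angluin, Aspnes, Eisenstat and Kontorovich [2] learn the case $c=1$ under the uniform distribution on strings of one length, and Chen [6] extends this to further distributions. Since the case $c=1$ is hard under arbitrary distributions [2], uniform examples really do help.

It is natural to hope that they help for all patterns. A uniformly random string contains neither long repetitions nor an encoded problem instance. Moreover, a pattern has no union operator and no way to restrict the range of a variable. For this reason the known hardness results under the uniform distribution, for formulas and circuits [15], automata [7] and regular expressions [3], do not carry over.

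We prove that patterns are nevertheless as hard to learn under the uniform distribution as any class with membership in $\mathcal{NP}$. Throughout, hypotheses have to be efficiently evaluable, and learners have to run in time polynomial also in the inverse of the permitted error.

1. Learning erasing pattern languages under $\mu$, or under the uniform distribution on strings of a given length, is equivalent to learning nondeterministic circuits under the uniform distribution (Theorems 1 and 2). It is impossible if one-way functions exist. If all occurrences of variables in one of our hard patterns are renamed apart, its language lies in $\mathrm{REGPAT}_1$. So repetition of variables is all that separates these patterns from those learned in [5].

2. For non-erasing patterns the equivalence holds on strings of a given length, and one-way functions exclude even weak learning (Theorems 3 and 4). If there are one-way permutations secure against circuits, then some pattern languages have no small approximating circuits at all (Corollary 2). This is the analogue of Schapire's theorem for the uniform distribution.

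3. Under the assumption of Daniely and Vardi [7] on local pseudorandom generators, learning on uniform strings of a given length is hard as soon as the number of repeated variables is unbounded (Theorem 5).

We know of no earlier computational lower bound for learning pattern languages under the uniform distribution.

The idea is to compute with *waiting times*. With a fair coin, one waits on average 4 tosses for $01$ or $10$, but 6 tosses for $00$ or $11$. Consider the non-erasing pattern
$$yz\;x_1\,yz\;x_2\,yz\cdots x_R\,yz\;x_{R+1}.$$
It needs about $5R$ letters of a random binary string if the first two letters differ, and about $7R$ letters if they agree. Longer values of $yz$ need still more. So on almost all strings of length $6R$, the pattern computes the exclusive-or of the first two letters. In general, the length of the example acts as a budget, and matching the pattern minimizes a sum of expected waiting times.

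The setting of [5] poses two further difficulties. First, the cheapest thing to do with an erasing variable is to erase it. Second, $\mu$ also produces the lengths at which the budget barely suffices. At these lengths the positive examples are biased toward the strings that the pattern waits for. This is the bias that the learner of [5] exploits, and it could expose the simulated circuit. We arrange that the strings waited for under an optimal substitution depend only on the input and the output of the computation.

Section 2 fixes the definitions. Section 3 treats erasing patterns. Section 4 treats non-erasing patterns and patterns with few repeated variables.

## 2 Preliminaries

We fix a finite alphabet $\Sigma\supseteq\{0,1\}$ and put $q=|\Sigma|$. Constants may depend on $q$. The empty string is $\lambda$. We write $X=X_1X_2\cdots$ for an infinite sequence of independent uniform letters, and $X[n]$ for its prefix of length $n$. The uniform distribution on $\Sigma^n$ is $\mu_n$. Under the distribution $\mu$ of the Introduction, the length is at least $n$ with probability $1/(n+1)$.

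**Definition 1.** A *term* is a string of terminals and variables, and a *pattern* is a non-empty term. A *substitution* $\theta$ maps variables to $\Sigma^*$, and $\pi\theta$ is the resulting image of $\pi$. The *erasing language* $\mathrm{Lang}(\pi)$ is the set of all images of $\pi$. The *non-erasing language* $\mathrm{Lang}^+(\pi)$ is the set of images under substitutions with non-empty values. A variable is *repeated* if it occurs more than once. A pattern is *separated* if it begins and ends with a variable and has no two adjacent terminals.

Inside a pattern, each occurrence of the symbol $\ast$ stands for a variable that occurs nowhere else.

**Definition 2.** A *nondeterministic circuit of size $r$* has $k\le r$ inputs, $r$ further guess inputs and $r$ binary NAND gates, one of which is the output. We put $C(a)=1$ if some guess makes the circuit $C$ output 1 on input $a$, and $C(a)=0$ otherwise.

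Smaller circuits can be padded to this form.

**Definition 3.** A *learner under $(\mu_n)$* for a class of pattern languages receives $n$, a bound $S$ on the length of the target pattern, and $\varepsilon,\delta\in(0,1)$. It draws strings from $\mu_n$, labelled by membership in the target language. With probability at least $1-\delta$ it outputs a Boolean circuit whose error under $\mu_n$ is at most $\varepsilon$. It is *efficient* if it runs in time polynomial in $n,S,1/\varepsilon,1/\delta$. A *weak* learner only has to reach error $1/2-1/p(n,S)$ for some polynomial $p$.

A *learner under $\mu$* receives no $n$. Its hypothesis consists of circuits for finitely many lengths, and rejects strings of all other lengths. It is efficient if it draws a number of examples polynomial in $S,1/\varepsilon,1/\delta$, and its time is polynomial in these parameters and the total length of the examples.

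Learning nondeterministic circuits under the uniform distribution on their inputs is defined like learning under $(\mu_n)$.

Any hypothesis that can be evaluated in polynomial time can be converted into circuits, so this format is no further restriction. Labelled examples also yield the texts of [5], by turning negative examples into pauses.

We ask only for approximation because exact identification, the goal in [5], fails for a trivial reason once variables repeat. For $j\ge2$, the erasing languages of $y^j1x$ and $y^{j+1}1x$ differ on $0^j1$. But they differ only on strings that begin with a non-empty $j$-th power, and these have probability at most $2q^{1-j}$.

## 3 Main Result

For $u\in\Sigma^*$, the *waiting time* for $u$ is the least $t\geq 0$ such that $u$ is a suffix of $X[t]$. Let $W(u)$ be its expectation. A *border* of $u$ is a non-empty prefix that is also a suffix, and it may be $u$ itself. The following formula is classical.

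**Lemma 1** (see [12, 16]). *$W(u)$ is the sum of $q^{|v|}$ over all borders $v$ of $u$.*

Thus $W$ is integer-valued, $W(\lambda)=0$, and $q^{|u|}\le W(u)\le 2q^{|u|}$ for $u\neq\lambda$. The *cost* of a list of strings $U=(u_1,\dots,u_m)$ is $W(U)=\sum_jW(u_j)$.

All our patterns have the form
$$\pi=H\,(\ast B_1\ast B_2\cdots\ast B_m)^R\,\ast , \tag{1}$$
where the *head* $H$ and the *blocks* $B_j$ are terms. The $mR+1$ stars are distinct variables. A substitution $\theta$ for the other variables *fits* $X$ if $H\theta$ is a prefix of $X$. Its cost is the cost of the list $B\theta=(B_1\theta,\dots,B_m\theta)$.

We handle both kinds of languages together for the moment. Put $e=0$ in the erasing case and $e=1$ in the non-erasing case, and admit only substitutions of the corresponding kind. Let $T(p,U)$ be the least $n\ge p$ such that $X_{p+1}\cdots X_n$ is generated by $(\ast u_1\cdots\ast u_m)^R\ast$. The last star absorbs any further letters. Hence
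$$\pi\text{ generates }X[n]\iff T(|H\theta|,B\theta)\le n\ \text{ for some }\theta\text{ that fits }X. \tag{2}$$
Put $\bar T(c)=Rc+e(mR+1)$. The next proposition says that, for large $R$, the time $T$ is governed by the cost, for all substitutions at once.

**Proposition 1.** *There is a constant $\alpha$, a multiple of 8, with the following property. Let $m,M,s\ge1$ be integers and let $R=\alpha m^2M^5s$. With probability at least $1-2^{-s}$, the following hold for all $p\ge 0$ and all lists $U$ of $m$ strings.*

(a) *If $p\le M$ and $W(U)\le M$, then $T(p,U)\le \bar T(W(U))+R/4$.*

(b) *$T(p,U)\ge \bar T(\min\{W(U),M\})-R/4$.*

*Proof.* Let $\ell\ge1$ be least with $q^\ell\ge M$. Then $\ell\le M$ and $q^\ell\le qM$. Call a list *short* if its entries have length at most $\ell$. There are at most $(2qM)^m$ short lists.

Fix $p$ and a short list $U$. The time $T(p,U)$ is attained greedily: skip $e$ letters, wait for the next entry, and continue in this way. So $T(p,U)$ equals $p+e(mR+1)$ plus a sum of $mR$ independent waiting times, and its mean is $p+\bar T(W(U))$.

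Let $Z$ be one of these waiting times, and put $\Lambda=\ell q^\ell\le qM^2$. Considering disjoint windows of length $\ell$ gives
$$\Pr[Z>z]\le(1-q^{-\ell})^{\lfloor z/\ell\rfloor}\le 2\exp(-z/\Lambda).$$
We use Bernstein's inequality [22, Theorem 2.8.1]. It says that a sum of $J$ independent non-negative variables with this tail deviates from its mean by more than $\Delta\le J\Lambda$ with probability at most $2\exp(-c_0\Delta^2/(J\Lambda^2))$, where $c_0>0$ is absolute. For $J=mR$ and $\Delta=R/8$ this is at most
$$2\exp\bigl(-c_0\alpha\, mMs/(64q^2)\bigr).$$
Take $\alpha$ large. By a union bound, with probability at least $1-2^{-s}$,
$$|T(p,U)-p-\bar T(W(U))|\le R/8\quad\text{for }p\in\{0,M\}\text{ and all short }U. \tag{3}$$

Assume (3). The function $T(p,U)$ is non-decreasing in $p$, because the first star can absorb additional letters. In (a) the list is short, so (a) follows from $T(p,U)\le T(M,U)$ and $M\le R/8$.

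For (b), cut every entry of $U$ longer than $\ell$ down to its first $\ell$ letters, and call the result $U'$. Since stars can absorb the removed letters, $T(p,U)\ge T(0,U')$. Either $U'=U$ or $W(U')\ge q^\ell\ge M$. Now apply (3) to $U'$. ∎

Repeating a block gives it a larger weight, and this lets us impose requirements in order of priority.

**Lemma 2.** *Let $d$ lists of blocks, called levels, be given, and let $c_i(\theta)$ be the cost of level $i$ under $\theta$. Let $B$ consist of $D^{d-i}$ copies of level $i$, for $i=1,\dots,d$. Suppose that $c_i(\theta)<D$ for all $i$. Then $W(B\theta)<D^d$. Moreover, $W(B\theta')>W(B\theta)$ whenever $(c_i(\theta'))_i$ is lexicographically greater than $(c_i(\theta))_i$.*

*Proof.* The numbers $c_i(\theta)$ are the digits of $W(B\theta)$ in base $D$. At the first level $i$ where the costs differ, $\theta'$ pays at least $D^{d-i}$ more. On all later levels together, $\theta$ pays less than $D^{d-i}$. ∎

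For the rest of this section $e=0$. Write
$$X=\rho_1\,1\,\rho_2\,1\,\rho_3\,1\cdots\quad\text{with }\rho_j\in(\Sigma\setminus\{1\})^*,$$
and call the $\rho_j$ the *runs* of $X$. The input of the simulated circuit will be $a(X)=(a_1,\dots,a_k)$, where $a_j=1$ if $\rho_j\ne\lambda$ and $a_j=0$ otherwise.

The head of our pattern forces its variables to cover many runs. This supplies letters that cannot be erased. Each wire of the circuit receives one letter 0, and the value of the wire is the choice of which of two terms holds this letter. This is a form of the familiar dual-rail encoding.

**Construction.** Let $C$ be a nondeterministic circuit of size $r$ with $k$ inputs, and let $s\ge1$. Its *wires* are the inputs, the guess inputs, the gates, and one auxiliary wire $\hat g$ for each gate $g$. There are $k+3r$ of them. If $g$ is fed by the wires $w$ and $w'$, then over $\{0,1\}$ the equation
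$$w+w'+2g+\hat g=3 \tag{4}$$
has a solution $\hat g$ exactly when $g=\mathrm{NAND}(w,w')$.

Let $h$ be a sufficiently large constant multiple of $r+s$, and let $K=k+(k+3r)h$. Split $\{k+1,\dots,K\}$ into intervals $G_w$ of size $h$, one for each wire $w$. The head is
$$H=\prod_{j=1}^{K}\bigl(F_j\,o_{j,1}\cdots o_{j,h}\,1\bigr),\qquad F_j=\begin{cases}y_j&\text{if }j\le k,\\ y_j\bar y_j&\text{if }j>k.\end{cases}$$
Here the $y_j$, $\bar y_j$ and $o_{j,i}$ are distinct variables. We call the $o_{j,i}$ *overflow variables*. For a wire $w$ put
$$P_w=\prod_{j\in G_w}y_j,\qquad N_w=\prod_{j\in G_w}\bar y_j .$$
The *slots* are the overflow variables, the variables $y_1,\dots,y_k$, and the terms $P_wN_w$. Every variable of $H$ occurs once in $H$ and once in exactly one slot.

There are six levels of blocks.

1. The block $VV$, for every slot $V$.
2. The block $o_{j,i}$, for all $j,i$.
3. The block $b\,P_wN_w$, for every wire $w$ and every $b\in\Sigma\setminus\{0\}$.
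4. $(j-1)h+i$ copies of the block $o_{j,i}$, for all $j,i$.
5. For every gate $g$ fed by $w,w'$, the two blocks
$$P_wP_{w'}P_gP_gP_{\hat g}\qquad\text{and}\qquad 0\,N_wN_{w'}N_gN_gN_{\hat g}.$$
After these, for $j=1,\dots,k$ and the $j$-th input wire $w$, the three blocks
$$y_jN_wy_jN_w,\qquad P_wP_w,\qquad P_wP_w .$$
6. The block $N_g$, where $g$ is the output gate.

Let $m_0$ be the total number of these blocks, and put $D=2q^3m_0+1$ and $M=D^6$. Combine the levels as in Lemma 2 into a list $B$ of $m$ blocks. Take $R$ from Proposition 1 for the parameters $m,M,s+1$. Let $\pi_C$ be the pattern (1). **End**

The pattern $\pi_C$ is separated. All the numbers above depend only on $k,r,s$, and they are polynomially bounded.

Call $X$ *tame* if $|\rho_j|\le h$ for all $j\le K$, and every $G_w$ contains some $j$ for which $\rho_j$ begins with 0. By the choice of $h$,
$$\Pr[X\text{ is not tame}]\le 2K(1-1/q)^h\le2^{-s-1}.$$
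Put $\sigma=\rho_11\cdots\rho_K1$. A fitting substitution is *$i$-optimal* if it minimizes $(c_1,\dots,c_i)$ lexicographically among all fitting substitutions.

**Claim 1.** *Let $X$ be tame. The 4-optimal substitutions correspond bijectively to the assignments of bits to the wires, by $P_w\theta=0^{w}$ and $N_w\theta=0^{1-w}$. Each of them satisfies $H\theta=\sigma$. For $j\le k$ it maps $y_j$ to the first letter of $\rho_j$, or to $\lambda$ if $\rho_j=\lambda$. The images of all slots are the same for all these substitutions, and can be computed from $\sigma$ in polynomial time.*

*Proof.* We go through the levels in order.

*Level 1.* Put $\gamma=q^2+q$. By Lemma 1, $W(uu)=\gamma|u|$ if $|u|\le1$, and $W(uu)\ge q^{2|u|}>\gamma|u|$ if $|u|\ge2$. The string $H\theta$ is a prefix of $X$ with at least $K$ ones, so $|H\theta|\ge|\sigma|$. Therefore
$$c_1(\theta)\ge\gamma(|H\theta|-K)\ge\gamma(|\sigma|-K).$$
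Equality holds throughout exactly when $H\theta=\sigma$ and every slot holds at most one letter. This is achievable, since each run can be spread over its overflow variables. When $H\theta=\sigma$, the terminals of $H$ account for all ones of $\sigma$. So $F_jo_{j,1}\cdots o_{j,h}$ is mapped to $\rho_j$.

*Level 2.* Among 1-optimal substitutions, $c_2$ is $q$ times the number of letters in overflow variables. It is least when as many as possible of the other slots are filled. For $j\le k$, the slot $y_j$ can only take the first letter of $\rho_j$. By tameness, each slot $P_wN_w$ can take a letter 0 from the beginning of a run with index in $G_w$. These choices involve different runs. So a 1-optimal substitution is 2-optimal exactly when it fills all $P_wN_w$, and all $y_j$ with $j\le k$ and $a_j=1$.

*Level 3.* For letters $b,b'$ we have $W(bb')=q^2+q$ if $b=b'$, and $W(bb')=q^2$ otherwise. So the additional condition for 3-optimality is that $P_wN_w\theta=0$ for every $w$. We have just seen that it can be met.

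*Level 4.* Suppose it has been decided which runs give their first letter to the slots $P_wN_w$. The unique cheapest place for the remaining letters of a run is an initial segment of its overflow variables. Compared with leaving all of $\rho_j$ in overflow, taking its first letter saves
$$q\bigl((j-1)h+|\rho_j|\bigr).$$
Since $1\le|\rho_j|\le h$, the saving is strictly increasing in $j$. So the wire $w$ takes its letter from the last run with index in $G_w$ that begins with 0.

The only remaining freedom is whether this letter goes to $y_j$ or to $\bar y_j$. This choice changes the image of no slot, and hence none of $c_1,\dots,c_4$. ∎

**Claim 2.** *Let $X$ be tame. There are lists $U_0$ and $U_1$, computable in polynomial time from $\sigma,k,r,s$ alone, such that every 6-optimal substitution satisfies $B\theta=U_{C(a(X))}$. Their entries have length at most 3, and $W(U_0)=W(U_1)+q$.*

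*Proof.* By Claim 1, we minimize over assignments to the wires, and the images of levels 1 to 4 are determined by $\sigma$.

Consider a gate, and let $d$ be the value of the left side of (4). The two blocks of this gate become $0^d$ and $0^{6-d}$. The function $W(0^d)=q+\dots+q^d$ is strictly convex in $d$. So their total cost is least exactly when $d=3$, and then both blocks become $000$.

Consider the $j$-th input wire $w$.

- If $a_j=0$, its three blocks cost $\gamma$ for $w=0$ and $2\gamma$ for $w=1$. In the cheaper case they become $00,\lambda,\lambda$.
- If $a_j=1$, let $b$ be the first letter of $\rho_j$. The blocks cost $3\gamma$ for $w=1$. For $w=0$ they cost $W(b0b0)\ge q^4+q^2>3\gamma$. In the cheaper case they become $bb,00,00$.

All these minima can be attained together. The assignments that attain them are precisely the computations of $C$ on input $a(X)$, with arbitrary guesses. So these are the 5-optimal substitutions, and the images of level 5 are again determined by $\sigma$.

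Finally, the block of level 6 becomes $\lambda$ in an accepting computation and $0$ in a rejecting one. A 6-optimal substitution therefore maps it to $\lambda$ if $C(a(X))=1$, and to $0$ otherwise. Let $U_1$ and $U_0$ be the two resulting lists. ∎

We can now describe the language of $\pi_C$ at all lengths simultaneously.

**Theorem 1.** *For all $k\le r$ and $s$ there are an integer $N$, polynomial in $r$ and $s$, and functions $t_0,t_1$ of $X$ with the following properties.*

(a) *Whether $t_b(X)\le n$ can be decided from $X[n],b,k,r,s$ in time polynomial in $n,r,s$.*

(b) *With probability at least $1-2^{-s}$, we have $t_1(X)<t_0(X)\le N$, and for every nondeterministic circuit $C$ of size $r$ with $k$ inputs and every $n$,*
$$X[n]\in\mathrm{Lang}(\pi_C)\iff n\ge t_{C(a(X))}(X).$$

*The pattern $\pi_C$ is separated and can be computed in time polynomial in $r$ and $s$.*

*Proof.* Put $N=RM$. For tame $X$ let $t_b(X)=T(|\sigma|,U_b)$, and otherwise let $t_b(X)=\infty$. If $X[n]$ has fewer than $K$ ones, then $t_b(X)>n$. Otherwise we read off $\sigma$, test tameness, compute $U_b$ and match greedily. This proves (a).

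With probability at least $1-2^{-s}$, the sequence $X$ is tame and satisfies the conclusion of Proposition 1. This event does not depend on $C$. Assume that it occurs.

The entries of $U_b$ have length at most 3, so each level costs less than $D$, and $W(U_b)<M$. Also $|\sigma|\le K(h+1)\le m_0\le M$. Proposition 1 therefore gives
$$|t_b(X)-R\,W(U_b)|\le R/4\qquad(b=0,1).$$
Since $W(U_0)=W(U_1)+q$, we obtain $t_1(X)<t_0(X)\le N$.

Let $b=C(a(X))$. By Claims 1 and 2, every 6-optimal substitution has $T(|H\theta|,B\theta)=t_b(X)$. By Lemma 2, every other fitting substitution costs at least $W(U_b)+1$, and this number is at most $M$. For such a substitution Proposition 1(b) gives
$$T(|H\theta|,B\theta)\ge R\,W(U_b)+3R/4>t_b(X).$$
Now (2) proves (b). ∎

Theorem 1 serves two purposes. The label of $X[t_1(X)]$ is the value of the circuit. Conversely, this one bit determines the labels of all prefixes of $X$, so examples of every length can be simulated without knowing the circuit.

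**Theorem 2.** *Let $\Pi$ be any class of patterns that contains the separated patterns. The following statements are equivalent.*

(a) *Nondeterministic circuits are efficiently learnable under the uniform distribution.*

(b) *The erasing languages of $\Pi$ are efficiently learnable under $(\mu_n)$.*

(c) *The erasing languages of $\Pi$ are efficiently learnable under $\mu$.*

*Proof.* We make two conventions. First, it suffices to find, with probability $1-\delta/2$, a randomized circuit of error at most $\varepsilon\delta/2$. By Markov's inequality, fixing its coins at random then gives a hypothesis as required.

Second, a probability is called *negligible* if it is at most $2^{-s}$ times a polynomial in $s$ and the learning parameters. A polynomially bounded choice of $s$ brings the sum of all negligible probabilities below $\varepsilon\delta/8$. This also covers the rounding of probabilities and the truncation of sampling loops.

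(a) ⇒ (b). Read a group of $s$ bits as a number modulo $q$, and thus as a letter. This maps $\{0,1\}^{ns}$ onto $\Sigma^n$. A random preimage of a uniform string is uniform up to a negligible statistical distance. Since membership in a pattern language is in $\mathcal{NP}$, the preimage of the target has a nondeterministic circuit of polynomial size. Learn it from random preimages of the examples. To classify a string, apply the hypothesis to a random preimage.

(b) ⇒ (c). The lengths $n\ge2/\varepsilon$ have total probability at most $\varepsilon/2$, and each smaller length has probability $\Omega(\varepsilon^2)$. Collect enough examples of each smaller length, and learn these lengths separately with error $\varepsilon/2$ and failure probability $\varepsilon\delta/6$.

(c) ⇒ (a). Let the target $f$ have $\kappa$ inputs. The bits of $a(X)$ are independent, and each is 1 with probability $1-1/q$. To remove this bias, take $k=\kappa qs$, split $a(X)$ into $\kappa$ groups of $qs$ bits, and let $\xi(X)\in\{0,1\}^\kappa$ be the list of their parities. Each parity has bias at most $(1-2/q)^{qs}\le2^{-s}$. Let $C$ compute $f$ of these parities, so that $C(a(X))=f(\xi(X))$. A valid size $r$ for $C$ is known from the size bound for $f$.

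A *lift* of $z\in\{0,1\}^\kappa$ is a random sequence $X$ conditioned on $\xi(X)=z$. We generate one by redrawing each group of runs until its parity is correct, and continuing with fresh letters as far as needed. The lift of a uniform $z$ is uniform up to a negligible distance.

Run the assumed learner for the target $\pi_C$, with failure probability $\delta/8$ and error
$$\varepsilon'=\frac{\varepsilon\delta}{4(N+1)(N+2)} .$$
Let $Q$ bound the number of its examples. When it asks for one, draw an example $(z,f(z))$, a lift $X$ of $z$, and a length $n$ distributed as under $\mu$. Give it $X[n]$, labelled positive exactly if $t_{f(z)}(X)\le n$.

By Theorem 1, these labels can be computed, and the simulated sample has negligible distance from a true sample for $\mathrm{Lang}(\pi_C)$. Abort if some length exceeds $8Q/\delta$, which has probability at most $\delta/8$. The simulation thus takes polynomial time. With probability at least $1-\delta/2$ it returns a hypothesis $\psi$ of error at most $\varepsilon'$ under $\mu$.

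The errors of such a $\psi$ under $\mu_0,\dots,\mu_N$ sum to at most $(N+1)(N+2)\varepsilon'=\varepsilon\delta/4$. So, except with this probability, $\psi$ is correct on all prefixes of a uniform $X$ up to length $N$.

To predict $f(z)$, take a lift $X$ of $z$ and output $\psi(X[t_1(X)])$, or 0 if $t_1(X)>N$. In the event of Theorem 1(b), the string $X[t_1(X)]$ lies in $\mathrm{Lang}(\pi_C)$ exactly when $f(z)=1$. The prediction therefore has error at most $\varepsilon\delta/2$. ∎

**Corollary 1.** *If one-way functions exist, then the erasing languages of separated patterns are efficiently learnable neither under $\mu$ nor under $(\mu_n)$.*

*Proof.* One-way functions yield pseudorandom functions with circuits of polynomial size [10, 13]. As observed in [21], a learner for circuits would distinguish them from random functions: one tests its hypothesis on fresh random inputs. So statement (a) of Theorem 2 is false. ∎

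The circuits used here are deterministic. By Theorem 1, someone who knows the key can classify all but an exponentially small fraction of the strings of each length in polynomial time. Good, efficiently evaluable hypotheses thus exist, and Corollary 1 says that they cannot be found.

## 4 Further Results

For non-erasing patterns the simulation takes a simpler form. We first record what Proposition 1 says about a single length.

**Lemma 3.** *Let $c\ge0$ be an integer and $M=c+1$. Let $\pi$ be as in (1), with $R$ from Proposition 1, and let $n=\bar T(c)+R/2$. In both the erasing and the non-erasing case, the following hold with probability at least $1-2^{-s}$.*

(a) *If some fitting $\theta$ with $|H\theta|\le M$ costs at most $c$, then $\pi$ generates $X[n]$.*

(b) *If every fitting $\theta$ costs more than $c$, then $\pi$ does not generate $X[n]$.*

*Proof.* Combine (2) with Proposition 1 and $\bar T(c)+R/4<n<\bar T(c+1)-R/4$. ∎

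Next we use borders to test two strings for equality. For a parameter $L\geq 1$ and a term $u$, put $\langle u\rangle=0^L1\,u\,1$.

**Lemma 4.** *Let $u,v\in\Sigma^*$ with $|u|=|v|<L$, and let $d=L+2+|u|$. Then $W(\langle u\rangle)=q^d$, and*
$$W(\langle u\rangle\langle v\rangle)=\begin{cases}q^{2d}+q^d&\text{if }u=v,\\ q^{2d}&\text{otherwise.}\end{cases}$$

*Proof.* A border of either string ends in 1, so it is longer than $L$ and begins with $0^L$. The only occurrences of $0^L$ are at the beginnings of $\langle u\rangle$ and $\langle v\rangle$. Hence $\langle u\rangle$ has no proper border, and the only candidate for a proper border of $\langle u\rangle\langle v\rangle$ is $\langle v\rangle$. Apply Lemma 1. ∎

For a term $V$ and a string $v$, we say that the block $\langle V\rangle\langle v\rangle$ *forbids* $V=v$. Its *base cost* is $q^{2(L+2+|v|)}$. Among substitutions with $|V\theta|=|v|<L$, it costs more than its base cost exactly when $V\theta=v$.

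Read the letter 0 as the bit 0 and every other letter as the bit 1. Let $a^+(\tau)$ be the list of bits given by the first $k$ letters of a string $\tau$.

**Theorem 3.** *From a nondeterministic circuit $C$ of size $r$ with $k$ inputs and a number $s$, one can compute in time polynomial in $r$ and $s$ a pattern $\pi$ and a length $n$ such that*
$$\tau\in\mathrm{Lang}^+(\pi)\iff C(a^+(\tau))=1$$
*for all but a $2^{-s}$ fraction of the strings $\tau\in\Sigma^n$. The length $n$ is polynomially bounded and depends only on $k,r,s$.*

*Proof.* Take a variable $z_w$ for each input, guess input and gate $w$. The head is the product of the $k$ input variables. Let $L=4$.

Level 1 consists of the blocks $z_w$. Its cost is at least $c_1^*=q(k+2r)$, with equality exactly when every variable receives a single letter.

Level 2 forbids $z_wz_{w'}z_g=v$ for every gate $g$ fed by $w,w'$ and every $v\in\Sigma^3$ whose bits violate the NAND relation. It also forbids $z_g=0$ for the output gate $g$. Let $c_2^*$ be the sum of the base costs, which depends only on $r$.

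Take $D=c_2^*+1$ copies of level 1 and one copy of level 2, and put $c=Dc_1^*+c_2^*$. A non-erasing substitution costs at most $c$ exactly when all its values are single letters and nothing forbidden occurs. This means that it describes an accepting computation. It fits $X$ exactly when its input variables spell $X[k]$. Such a substitution exists if and only if $C(a^+(X[k]))=1$. Since $k\le c$, Lemma 3 completes the proof. ∎

Taking $k=0$ shows that it is $\mathcal{NP}$-hard to tell, given $\pi$ and $1^n$, whether $\mathrm{Lang}^+(\pi)$ contains almost all or almost none of the strings of length $n$. So the membership problem remains hard when only the pattern is chosen adversarially and the string is random.

**Theorem 4.** *The non-erasing pattern languages are efficiently learnable under $(\mu_n)$ if and only if nondeterministic circuits are efficiently learnable under the uniform distribution. If one-way functions exist, they have not even an efficient weak learner under $(\mu_n)$.*

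*Proof.* The "if" direction is proved like (a) ⇒ (b) in Theorem 2.

For the converse, the bits of $a^+$ have the same distribution as those of $a$. Define $C$ from $f$ by parities as before, and define lifts by redrawing groups of letters. Apply Theorem 3 to $C$. An example $(z,f(z))$ becomes the example $(X[n],f(z))$, where $X$ is a lift of $z$. A hypothesis $\psi$ for the pattern becomes the randomized rule $z\mapsto\psi(X[n])$. The simulated examples have negligible distance from true ones, and the error of the rule differs negligibly from that of $\psi$.

In particular, an inverse polynomial advantage over $1/2$ is preserved. With $s=\kappa$, a weak learner would therefore distinguish pseudorandom functions from random functions. ∎

Under a stronger assumption, neither unlimited time nor queries of any kind help a learner that has to output small circuits.

**Corollary 2.** *Assume that there is a one-way permutation secure against circuits of polynomial size. Then there are patterns $\pi_\kappa,\pi'_\kappa$ of length polynomial in $\kappa$, polynomially bounded lengths $n_\kappa$, and a polynomial $p$ with the following properties.*

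(a) *Circuits of polynomial size agree with $\mathrm{Lang}^+(\pi_\kappa)$ on at most a $1/2+\kappa^{-\omega(1)}$ fraction of $\Sigma^{n_\kappa}$.*

(b) *Hypotheses of polynomial size have error at least $1/p(\kappa)$ for $\mathrm{Lang}(\pi'_\kappa)$ under $\mu$, for all large $\kappa$.*

*Proof.* Let $F$ be the permutation. For $z,z'\in\{0,1\}^\kappa$, let $f(z,z')$ be the inner product of $F^{-1}(z)$ and $z'$ modulo 2. A nondeterministic circuit computes $f$ by guessing the preimage. By the theorem of Goldreich and Levin [11], circuits of polynomial size predict $f$ on uniform inputs with advantage only $\kappa^{-\omega(1)}$.

Take the patterns built from $f$ in the proofs of Theorems 4 and 2, with $s=\kappa$. The prediction rule of Theorem 4 gives (a). The rule of Theorem 2 turns a hypothesis of error at most $1/(4(N+1)(N+2))$ into a predictor for $f$ of error $1/4+o(1)$. This gives (b). ∎

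So far our patterns have had polynomially many repeated variables. We finally show that very few suffice. We use the following assumption on Goldreich's generator [9], in the form given by Daniely and Vardi [7]. The scheme of training on some outputs of the generator and testing on others also follows [7].

**Assumption LPRG.** For every constant $t>1$ there are $k$ and a predicate $\Phi\colon\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed in $\{0,1\}^\nu$. Draw $\nu^t$ independent uniform $k$-tuples of distinct positions, and label each tuple by $\Phi$ of the seed bits at these positions. No probabilistic polynomial-time algorithm, given the tuples, distinguishes these labels from independent uniform bits with advantage above $1/3$ for large $\nu$.

**Theorem 5.** *Assume LPRG, and consider either erasing or non-erasing languages under $(\mu_n)$.*

(a) *For every $d$ there is a $k$ such that no efficient learner for the patterns with at most $k+2$ repeated variables uses only $O((nS/\varepsilon)^d)$ examples for $\delta=1/10$.*

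(b) *If $\Gamma$ is any function tending to infinity, then the patterns $\pi$ with at most $\Gamma(|\pi|)$ repeated variables are not efficiently learnable.*

*Proof.* Let $d\ge1$ be an integer, and take $k$ and $\Phi$ from the assumption for $t=111d+1$. From now on constants may depend on $k$. Let $b^1,\dots,b^A$ be the satisfying assignments of $\Phi$. Clearly $A\ge1$. Put
$$\omega=10^A,\qquad \omega_j=0^{A+1-j}10^{j-1}\quad(1\le j\le A).$$
If $uv=\omega$ with $u,v$ non-empty, then $vu$ is one of the distinct strings $\omega_j$, and each of them arises in this way. If $u$ or $v$ is empty, then $vu=\omega$, which is none of the $\omega_j$.

For large $\nu$, let $\ell$ be greatest with $kq^\ell\le\nu$. Choose $k$ disjoint sets of $q^\ell$ seed positions, and index each of them by $\Sigma^\ell$. The seed then defines tables $\phi_1,\dots,\phi_k\colon\Sigma^\ell\to\{0,1\}$.

*The pattern.* Put $\beta=1^{\ell-1}0$, $p=|\omega|+k\ell$ and $L=|\omega|+\ell+1$. The head is
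$$H=z\,z'\,y_1\cdots y_k\,\beta .$$
Let $V_0=zz'$ and $\ell_0=|\omega|$. For $1\le i\le k$ let $V_i=y_i$ and $\ell_i=\ell$.

Level 1 has $q^{\ell-\ell_i}$ copies of $\langle V_i\rangle$, for $0\le i\le k$. Put $c_1^*=(k+1)q^{L+2+\ell}$.

Level 2 has blocks that forbid the following:

- $zz'=v$, for each $v\ne\omega$ of length $|\omega|$;
- $z'z=\omega$;
- for each $1\le i\le k$, each $1\le j\le A$ and each $u\in\Sigma^\ell$: the equation $z'zy_i=\omega_ju$ if $\phi_i(u)\ne b^j_i$, and the equation $z'zy_i=\omega u$ otherwise.

The last alternative forbids nothing new. It makes the number $m_2$ of these blocks, and the sum $c_2^*$ of their base costs, independent of the seed.

Take $D=2q^{4L+2}m_2+1$ copies of level 1 and one copy of level 2. Note that $c_2^*<D$. Apply Lemma 3 with $c=Dc_1^*+c_2^*$ and $s=q^\ell$. The resulting pattern $\pi$ has $k+2$ repeated variables. We have
$$D=O(\nu^5),\qquad m=O(\nu^6),\qquad M=O(\nu^7),\qquad R=O(\nu^{48}).$$
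So $n$ and $|\pi|$ are $O(\nu^{55})$, and neither depends on the seed.

*Its language.* Call a string *early* if $\beta$ occurs in it directly after a prefix of some length $p'$ with $e(k+2)\le p'<p$. Call it *framed* if it begins with $\omega u_1\cdots u_k\beta$, where $u_i\in\Sigma^\ell$. We claim that, outside a $2^{-s}$ fraction of $\Sigma^n$, the following rule is correct.

> Early strings are generated by $\pi$. A string that is not early is generated exactly if it is framed and $\Phi(\phi_1(u_1),\dots,\phi_k(u_k))=1$.

Put $d_i=|V_i\theta|-\ell_i$. By Lemmas 1 and 4,
$$c_1(\theta)\ge q^{L+2+\ell}\sum_{i=0}^kq^{d_i},$$
with equality if all $d_i\le0$.

If the string is early, some fitting $\theta$ has all $d_i\le0$ and one $d_i<0$. Then $c_1(\theta)\le c_1^*-1$. The blocks of level 2 have images of length at most $4L+2$, so $c_2(\theta)<D$. Hence $\theta$ costs less than $c$.

If the string is not early, every fitting $\theta$ has $\sum_i d_i\ge0$. By the inequality of the arithmetic and geometric means, $c_1(\theta)\ge c_1^*$, with equality exactly when all $d_i=0$. So $\theta$ costs at most $c$ exactly when all $d_i=0$ and nothing forbidden occurs. Such a $\theta$ exists exactly when the string is framed and there is a $j$ with $\phi_i(u_i)=b_i^j$ for all $i$.

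In both cases the cheap substitutions have $|H\theta|\le p+\ell\le M$. Lemma 3 now proves the rule.

Framed strings have probability $\eta=q^{-|\omega|-\ell}=\Omega(1/\nu)$. Since $\beta$ has no proper border, an early occurrence of $\beta$ in a framed string lies inside $\omega u_1\cdots u_k$. Given that the string is framed, this has probability at most $p\,q^{|\omega|-\ell}=o(1)$. Also $2^{-s}/\eta=o(1)$. So for all but an $o(1)$ fraction of the framed strings, membership equals $\Phi(\phi_1(u_1),\dots,\phi_k(u_k))$.

*The distinguisher.* Suppose that a learner as in (a) exists. Call a tuple *usable* if its $i$-th position lies in the $i$-th chosen set, for every $i$. This has probability at least $(qk)^{-k}$. So, with probability $1-o(1)$, there are $\Omega(\nu^t)$ usable tuples. They provide independent uniform values $(u_1,\dots,u_k)$, each with a label.

Run the learner, within its time and sample bounds, with $\varepsilon=\eta/10$. To produce an example, draw a string from $\mu_n$. If it is framed, replace its part $u_1\cdots u_k$ by the next usable tuple, which keeps it uniform. Label the string by the rule above, using the label of the tuple as the value of $\Phi$. The learner needs $O(\nu^{111d})$ examples, so the tuples suffice.

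Finally, complete $\nu$ further usable tuples to random framed strings. Accept if the hypothesis agrees with at least $3/4$ of their labels.

If the labels come from the seed, the simulated sample has distance $o(1)$ from a true one. With probability $9/10-o(1)$ the hypothesis then errs on at most $1/10$ of the framed strings, and we accept. If the labels are random, the test labels are independent of the predictions, and we accept with probability $o(1)$. This contradicts LPRG and proves (a).

For (b), an efficient learner would use $O((nS/\varepsilon)^d)$ examples for some $d$. For large $\nu$, the patterns constructed for this $d$ satisfy $k+2\le\Gamma(|\pi|)$, so the same distinguisher applies. ∎

Patterns with a constant number of repeated variables can be matched in polynomial time (see [8]). Theorem 5(a) therefore also applies to learners that output such patterns. Without a time bound, $O((S\log S)/\varepsilon)$ examples suffice for all patterns at constant confidence, by Occam's razor [4]. The growth of the exponent is thus a purely computational effect.

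## 5 Conclusion

Uniformly distributed examples make regular patterns with terminal strings of fixed length easy to learn [5]. We have shown that this benefit disappears when variables may repeat. Patterns can then evaluate arbitrary nondeterministic circuits on random strings, and learning them is equivalent to learning those circuits. Assuming local pseudorandom generators, hardness on strings of a given length begins with any unbounded number of repeated variables. The polynomials in our constructions have large degrees, which we have not tried to reduce.

Several questions remain open.

- Is there an efficient learner for each fixed number of repeated variables? Theorem 5 permits one, provided that its exponent grows with that number.
- Our variables occur polynomially often. Are patterns learnable if each variable occurs at most twice?
- For erasing patterns our lower bounds concern inverse polynomial error. Under $\mu$, constant error can be reached by memorizing finitely many strings. Can it be reached efficiently under $(\mu_n)$?
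- Our results concern efficiently evaluable hypotheses. They do not settle approximate learning in the extended model mentioned in [5], where the hypothesis may be an arbitrary pattern.
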